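\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath, amssymb, amsfonts}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\providecommand{\SO}{\ensuremath{\mathbf{SO}}}

\begin{document}
\title{\LARGE \bf A Short Proof of the Melis--Berkane--Mahony--Hamel Theorem on Complementary Filtering with Scalar Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof that the attitude filter of Melis, Berkane, Mahony, and Hamel is almost globally asymptotically stable. The measurements are assumed exact, the inertial vectors span $\R^3$ at every instant, and they are measured along a common set of bounded body-frame vectors that is persistently exciting in the inertial frame. The proof uses Rodrigues' formula and the triangle and Cauchy--Schwarz inequalities to show that any error smaller than a half-turn contracts over each excitation window. No external convergence theorem is invoked, and the original hypotheses of uniform continuity, constant rank, and lower bounds on singular values are not needed.
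\end{abstract}

\section{Introduction}

Attitude estimators integrate gyroscope readings and correct the resulting drift with observations of known directions. The complementary filter of \cite{mahony} does this on the rotation group $\SO(3)$ with constant gains. Trumpf, Mahony, Hamel, and Lageman \cite{trumpf} extended its analysis to time-varying vector measurements, and obtained almost-global asymptotic and local exponential stability under persistence of excitation.

Some sensors deliver only the projection of a known vector onto one axis. Observers for such scalar measurements were designed in \cite{alnahhal,melisbias} by means of Riccati equations. Melis, Berkane, Mahony, and Hamel \cite{source} then proposed a constant-gain filter. Their main theorem states that, under regularity and excitation hypotheses, this filter is almost globally asymptotically stable when inertial vectors spanning $\R^3$ are measured along common body-frame vectors. The proof has three parts. It shows that the trace potential does not increase, establishes the uniform continuity of a time-varying projector by a perturbation estimate, and appeals to the arguments of \cite[Prop.~4.6]{trumpf} for the convergence itself. We know of no other proof of this theorem.

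Direct arguments are available when the error dynamics are time-invariant. Berkane and Tayebi bounded the trace potential by solutions of logistic equations \cite{bt1}, and showed that the Rodrigues vector of the error obeys a linear equation \cite{bt2}. Their convergence results require a constant weighting matrix that corrects the error about every axis. This fails for a single sensing direction. Passing to the Rodrigues vector would then leave a time-varying linear system whose stability still has to be deduced from excitation.

In this work, the theorem of \cite{source} is proved without a continuity argument, a change of coordinates, or an appeal to \cite{trumpf}. The point is that one scalar, the normalized output error, controls both the decrease of the potential and the speed of the attitude error. If the output error is small over a time window, then the attitude error is nearly constant there, and excitation forces it to be small as well. Comparing a trajectory with its value at the start of a window is a classical device for linear adaptive algorithms \cite{sondhi,anderson}, \cite[Sec.~2.5]{sastry}. Our contribution is to observe that it applies directly to the nonlinear error on all of $\SO(3)$, where it replaces the last two parts of the original proof by a few lines and gives an explicit rate. As a by-product, the two-scalar results of \cite{source} are recovered under a weaker alignment condition.

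\section{Preliminary Material}
\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $A^\dagger$ for the Moore--Penrose pseudoinverse. The matrix $AA^\dagger=(A^\top)^\dagger A^\top$ is the orthogonal projector onto the range of $A$. The eigenvalues of a symmetric $3\times3$ matrix are $\lambda_1\leq\lambda_2\leq\lambda_3$. For $x,z\in\R^3$, the matrix $[x]_\times$ is defined by $[x]_\times z=x\times z$, and
\begin{equation}\label{eq:cross}
    [x\times z]_\times=zx^\top-xz^\top .
\end{equation}
For a unit vector $u$, let $\pi_u:=I_3-uu^\top$. By Rodrigues' formula, the rotation through an angle $\theta$ about $u$ is $U=I_3+\sin\theta\,[u]_\times-(1-\cos\theta)\pi_u$. Consequently,
\begin{equation}\label{eq:rodrigues}
\begin{aligned}
    (U-I_3)^\top(U-I_3)&=2I_3-U-U^\top\\
    &=2(1-\cos\theta)\pi_u .
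\end{aligned}
\end{equation}

\begin{definition}[\cite{trumpf,source}]
A locally square-integrable signal $Y(t)\in\R^{3\times n}$ is persistently exciting, with constants $\delta,\mu>0$, if
\[
    \lambda_2\left(\int_t^{t+\delta}Y(s)Y^\top(s)\,ds\right)\geq\mu\delta
    \quad\text{for all } t\geq0 .
\]
\end{definition}

An equilibrium on $\SO(3)$ is almost globally asymptotically stable if it is Lyapunov stable and attracts all initial conditions outside a set of measure zero.

\subsection{System equations and measurements}
The model is that of \cite{source}. The attitude $R\in\SO(3)$ and the outputs $y_i\in\R^n$ satisfy
\begin{equation}\label{eq:system}
    \dot R=R[\Omega]_\times,\qquad
    y_i=\Lambda^\top R^\top b_i,\quad i=1,\ldots,p .
\end{equation}
Here $\Omega(t)\in\R^3$ is the known angular velocity and the $b_i(t)\in\R^3$ are known inertial vectors. The columns of $\Lambda(t)\in\R^{3\times n}$ are known body-frame sensing vectors, common to all the $b_i$.

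Throughout, $\Omega$ is locally integrable, and $b_i$ and $\Lambda$ are measurable. Solutions are locally absolutely continuous, and relations involving derivatives hold for almost every $t$.

\section{Main results}
With a gain $k>0$, the observer of \cite{source} is
\begin{align}
    \dot{\hat R}&=\hat R[\Omega]_\times+[\Delta]_\times\hat R,
    \qquad \hat R(0)\in\SO(3),\label{eq:observer}\\
    \Delta&:=k\sum_{i=1}^p[S^\dagger b_i]_\times
    \hat R(\Lambda^\top)^\dagger\tilde y_i,\label{eq:innovation}
\end{align}
where $S:=\sum_{i=1}^pb_ib_i^\top$ and $\tilde y_i:=\Lambda^\top\hat R^\top b_i-y_i$.

\subsection{Stability Analysis}
By \eqref{eq:system} and \eqref{eq:observer}, the error $\tilde R:=\hat RR^\top$ obeys
\begin{equation}\label{eq:error}
    \dot{\tilde R}=[\Delta]_\times\tilde R .
\end{equation}
Formula \eqref{eq:general} below shows that this vector field is polynomial in $\tilde R$ with bounded measurable coefficients. It is tangent to the compact manifold $\SO(3)$, so solutions are unique and exist for all $t\geq0$.

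Let $\tilde\theta\in[0,\pi]$ be the rotation angle of $\tilde R$ and let $u$ be a unit axis, chosen arbitrarily when $\tilde R=I_3$. The axis is only ever used at a fixed time. Set
\[
    X:=\tilde R-I_3,\qquad
    V:=\tr(I_3-\tilde R)=2(1-\cos\tilde\theta).
\]
Then \eqref{eq:rodrigues} reads
\begin{equation}\label{eq:XX}
    X^\top X=V\pi_u,
\end{equation}
and in particular $V=\frac12\|X\|_F^2$.

\begin{theorem}[Spanning inertial vectors]\label{thm:main}
Assume that $S(t)$ is invertible and $\|\Lambda(t)\|\leq M$ for all $t\geq0$, and that $R\Lambda$ is persistently exciting with constants $\delta,\mu$. Let
\begin{equation}\label{eq:gamma}
    \gamma:=\frac{k\mu\delta}{M^2(1+2k\delta)^2}.
\end{equation}
Along every solution of \eqref{eq:error}, $V$ is nonincreasing and
\begin{equation}\label{eq:contraction}
    V(t+\delta)\leq\big(1-\gamma(1+\cos\tilde\theta(t))\big)V(t),
    \quad t\geq0 .
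\end{equation}
The equilibrium $\tilde R=I_3$ is almost globally asymptotically stable, and every solution with $\tilde\theta(0)<\pi$ converges to it exponentially.
\end{theorem}

This contains \cite[Thm.~1]{source}. That theorem assumes in addition that $S$ is uniformly positive definite, that $\Omega$, $b_i$, and $\Lambda$ are bounded and uniformly continuous, and that $\Lambda$ has constant rank with a uniform positive lower bound on its nonzero singular values.

\begin{proof}
Introduce two orthogonal projectors and the normalized output error,
\[
    P:=R\Lambda\Lambda^\dagger R^\top,\qquad
    B:=SS^\dagger,\qquad
    e:=\|XP\|_F .
\]

\emph{Step 1: $e$ bounds the speed.}
We first compute the innovation, as in \cite{source}. Since $\tilde y_i=\Lambda^\top R^\top X^\top b_i$, we have $\hat R(\Lambda^\top)^\dagger\tilde y_i=\tilde RPX^\top b_i$. Applying \eqref{eq:cross} to each term of \eqref{eq:innovation} and summing gives
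\begin{equation}\label{eq:general}
    [\Delta]_\times=k\big(\tilde RPX^\top B-BXP\tilde R^\top\big).
\end{equation}
Here $B=I_3$, so the two terms $\tilde RP\tilde R^\top$ cancel and
\begin{equation}\label{eq:delta}
    [\Delta]_\times=k(P\tilde R^\top-\tilde RP)=k(PX^\top-XP).
\end{equation}
As $\tilde R$ is orthogonal, it follows that
\begin{equation}\label{eq:speed}
    \|\dot X\|_F=\|[\Delta]_\times\|_F\leq2ke .
\end{equation}

\emph{Step 2: $e$ determines the dissipation.}
By \eqref{eq:error} and \eqref{eq:delta}, $\dot V=-k\tr((I_3-\tilde R^2)P)$. Only the symmetric part of $I_3-\tilde R^2$ contributes to this trace, and by \eqref{eq:rodrigues} and \eqref{eq:XX} that part is
\[
    (1-\cos2\tilde\theta)\pi_u
    =(1+\cos\tilde\theta)V\pi_u
    =(1+\cos\tilde\theta)X^\top X .
\]
Since $\tr(X^\top XP)=e^2$, we obtain
\begin{equation}\label{eq:dissipation}
    \dot V=-k(1+\cos\tilde\theta)\,e^2 .
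\end{equation}
Thus $V$ and $\tilde\theta$ are nonincreasing, and $I_3$ is stable.

\emph{Step 3: over one window, $e$ bounds the error.}
Fix $t\geq0$ and put $\eta:=(\int_t^{t+\delta}e^2\,ds)^{1/2}$. For $s\in[t,t+\delta]$, the bound \eqref{eq:speed} and the Cauchy--Schwarz inequality give $\|X(t)-X(s)\|_F\leq2k\sqrt\delta\,\eta$. The signal $Y:=R\Lambda$ satisfies $Y=PY$ and $\|Y\|\leq M$, so
\begin{equation}\label{eq:freeze}
\begin{aligned}
    \|X(t)Y(s)\|_F&\leq M\|X(t)P(s)\|_F\\
    &\leq M\big(e(s)+2k\sqrt\delta\,\eta\big).
\end{aligned}
\end{equation}
The matrix $G:=\int_t^{t+\delta}YY^\top ds$ is positive semidefinite. With $u=u(t)$, excitation therefore gives
\[
    \tr(\pi_uG)\geq\tr(G)-\lambda_3(G)\geq\lambda_2(G)\geq\mu\delta .
\]
Using \eqref{eq:XX}, then \eqref{eq:freeze} and the triangle inequality in $L^2[t,t+\delta]$, we find
\begin{equation}\label{eq:window}
\begin{aligned}
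    \mu\delta\,V(t)&\leq V(t)\tr(\pi_uG)
    =\int_t^{t+\delta}\|X(t)Y(s)\|_F^2\,ds\\
    &\leq M^2(1+2k\delta)^2\eta^2 ,
\end{aligned}
\end{equation}
that is, $k\eta^2\geq\gamma V(t)$.

To conclude, integrate \eqref{eq:dissipation} over the window. Since $\cos\tilde\theta$ is nondecreasing,
\begin{align*}
    V(t)-V(t+\delta)&\geq(1+\cos\tilde\theta(t))\,k\eta^2\\
    &\geq\gamma(1+\cos\tilde\theta(t))V(t),
\end{align*}
which is \eqref{eq:contraction}. If $\tilde\theta(0)<\pi$, the factor in \eqref{eq:contraction} never exceeds $1-\gamma(1+\cos\tilde\theta(0))<1$, so $V\to0$ exponentially. The remaining initial conditions are the half-turns $2uu^\top-I_3$, $|u|=1$. They form a compact surface in the three-dimensional manifold $\SO(3)$, hence a set of measure zero.
\end{proof}

\begin{remark}
The proof in \cite{source} expresses $-\dot V$ as $\frac k2\|(I_3-\tilde R^2)P\|_F^2$. This quantity vanishes at every half-turn, even if $\tilde R$ is moving, so it controls neither the speed nor the size of the error. Removing the factor $1+\cos\tilde\theta$ leaves $ke^2$, which controls both, by \eqref{eq:speed} and \eqref{eq:window}. The factorization itself is not new. Versions of it occur in \cite{bt1,bt2} for constant weights, and in Remark~1 and the appendix of \cite{source}.

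It also identifies the basin of attraction exactly. By \eqref{eq:dissipation}, $h:=4-V$ solves the linear equation $\dot h=\frac k2e^2h$. A solution starting at a half-turn therefore stays among the half-turns, and the basin in Theorem~\ref{thm:main} is $\{\tilde\theta<\pi\}$.
\end{remark}

\begin{example}[A vehicle that stops]
In the three-satellite configuration of \cite[Example~1]{source}, $R\Lambda$ is the inertial velocity $v_I$, which is required there to stay away from zero. Take linearly independent lines of sight and $v_I(t)=\sin t\,[\,\cos t\ \ \sin t\ \ 0\,]^\top$. The rank of $\Lambda$ drops at every multiple of $\pi$. However, the mean of $v_Iv_I^\top$ over any interval of length $\pi$ is $\operatorname{diag}(\frac18,\frac38,0)$, so Theorem~\ref{thm:main} applies with $M=1$, $\delta=\pi$, and $\mu=\frac18$. This conclusion concerns exact measurements, since $\Lambda^\dagger$ would amplify noise near the stops.
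\end{example}

Step 3 also applies to the two configurations of \cite{source} with only two scalar measurements, in which $S$ is singular.

\begin{lemma}[Two scalar measurements]\label{lem:two}
Consider either of the following cases:
\begin{itemize}
\item[(i)] $p=2$ and $\Lambda=a$, with $v:=Ra$ and $w:=b_1\times b_2$;
\item[(ii)] $p=1$ and $\Lambda=[\,a_1\ a_2\,]$, with $v:=b_1$ and $w:=R(a_1\times a_2)$.
\end{itemize}
Assume that $v$ and $w$ never vanish, and that $v$ is bounded and persistently exciting. Let $\theta^\star\in(0,\pi/2)$ and suppose that, for some constant $\epsilon$,
\begin{equation}\label{eq:alignment}
    \sin\angle(v(t),w(t))\leq\epsilon<\cos\theta^\star
    \quad\text{for all } t\geq0 .
\end{equation}
Then $\tilde R=I_3$ is an asymptotically stable equilibrium of \eqref{eq:error}, and every solution with $\tilde\theta(0)\leq\theta^\star$ converges to it exponentially.
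\end{lemma}

The proof is in the Appendix. Lemma~\ref{lem:two} contains Lemmas~1 and~2 of \cite{source}, which require $\epsilon<\cos(\theta^\star/2)\cos\theta^\star$. For instance, \cite[Example~2]{source} has $\epsilon=\sin15^\circ$, and the radius of the guaranteed region of attraction increases from $71.4^\circ$ to $75^\circ$.

\section{Conclusion}
For spanning inertial vectors and common sensing vectors that are bounded and persistently exciting in the inertial frame, almost-global stability of the filter of \cite{source} follows from three relations: the speed bound \eqref{eq:speed}, the dissipation identity \eqref{eq:dissipation}, and the window estimate \eqref{eq:window}. They give an explicit contraction factor and require no continuity of the signals (Theorem~\ref{thm:main}). Under excitation and the alignment condition \eqref{eq:alignment}, the same window estimate gives convergence from $\tilde\theta(0)\leq\theta^\star$ with two scalar measurements (Lemma~\ref{lem:two}).

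\section{Appendix}
\subsection{Proof of Lemma~\ref{lem:two}}
Put $q:=v/|v|$, $\nu:=w/|w|$, and $\alpha:=\arcsin\epsilon$. By \eqref{eq:alignment}, $\theta^\star+\alpha<\pi/2$, and $\nu$ lies within an angle $\alpha$ of $q$ or of $-q$. Formula \eqref{eq:general} was derived without assuming $S$ invertible. Its projectors, and our choice of an auxiliary rotation $U$, are
\[
\begin{array}{llll}
    \text{(i)} & P=qq^\top, & B=\pi_\nu, & U:=\tilde R,\\[2pt]
    \text{(ii)} & P=\pi_\nu, & B=qq^\top, & U:=\tilde R^\top .
\end{array}
\]
Let $x:=(U-I_3)q$ and $z:=(U^2-I_3)q$. In both cases, \eqref{eq:error} and \eqref{eq:general} give
\begin{align}
    \|\dot U\|_F&\leq2k\|BXP\|_F=2k|\pi_\nu x|\leq2k|x|,
    \label{eq:speed2}\\
    \dot V&=-k\tr\big(PX^\top B(\tilde R^2-I_3)\big)
    =-k\,x^\top\pi_\nu z .\label{eq:Vdot2}
\end{align}
The last expression is also the starting point in \cite{source}. We claim that
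\begin{equation}\label{eq:claim}
    \dot V\leq-k\cos^2(\tilde\theta+\alpha)|x|^2
    \quad\text{whenever } \tilde\theta+\alpha<\pi/2 .
\end{equation}
This is clear if $x=0$, so assume $x\neq0$. By \eqref{eq:rodrigues},
\[
    |x|=2\sin(\tilde\theta/2)\,|\pi_uq|,\qquad
    |z|=2\sin\tilde\theta\,|\pi_uq|,
\]
and hence $|z|=2\cos(\tilde\theta/2)|x|\geq|x|$. Squaring the equalities $|z-x|=|Ux|=|x|$ and $|q+x|=|q+z|=1$ yields
\begin{align*}
    x^\top z&=\tfrac12|z|^2=|x||z|\cos(\tilde\theta/2),\\
    |q^\top x|&=\tfrac12|x|^2\leq|x|\sin(\tilde\theta/2),\\
    |q^\top z|&=\tfrac12|z|^2\leq|z|\sin\tilde\theta .
\end{align*}
Thus $\pm q$ makes angles of at most $\tilde\theta/2$ and $\tilde\theta$ with the planes $x^\perp$ and $z^\perp$, respectively. By the triangle inequality on the sphere, the corresponding angles for $\nu$ are at most $\beta_1:=\tilde\theta/2+\alpha$ and $\beta_2:=\tilde\theta+\alpha$, where $\beta_1\leq\beta_2<\pi/2$. Therefore
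\begin{align*}
    x^\top\pi_\nu z&=x^\top z-(\nu^\top x)(\nu^\top z)\\
    &\geq|x||z|\big(\cos(\beta_2-\beta_1)-\sin\beta_1\sin\beta_2\big)\\
    &=|x||z|\cos\beta_1\cos\beta_2\;\geq\;|x|^2\cos^2\beta_2 .
\end{align*}
Together with \eqref{eq:Vdot2}, this proves \eqref{eq:claim}.

Now let $\tilde\theta(0)\leq\theta^\star$. By \eqref{eq:claim}, $\tilde\theta$ cannot increase while it is below $\pi/2-\alpha$, so it is nonincreasing for all time. This proves stability and gives
\[
    \dot V\leq-kc|x|^2,\qquad c:=\cos^2(\theta^\star+\alpha)>0 .
\]
Let $M$ bound $|v|$, let $\delta,\mu$ be the excitation constants of $v$, and define $\gamma$ by \eqref{eq:gamma}. Step 3 of the proof of Theorem~\ref{thm:main} applies with $(U-I_3,\,qq^\top,\,v,\,|x|)$ in place of $(X,P,Y,e)$. Indeed, \eqref{eq:speed2} replaces \eqref{eq:speed}, identity \eqref{eq:XX} holds for $U-I_3$, and we have $v=qq^\top v$ and $\|(U-I_3)qq^\top\|_F=|x|$. Hence $k\int_t^{t+\delta}|x|^2\,ds\geq\gamma V(t)$, and so
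\[
    V(t+\delta)\leq(1-\gamma c)V(t)\quad\text{for all } t\geq0 .
\]
Exponential convergence follows. \hfill$\blacksquare$

\end{document}
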